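# Private Driving: Closing the Congestion Side Channel in Decentralized Routing Services

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-preserving routing services add noise to traffic counts so that no single location report is revealed. A driver, however, also slows the vehicles around her, and they go on to slow others. We ask whether a service can hide that she drove at all, from an observer who sees every broadcast and the exact trajectory of every other vehicle.

An accurate service that only provides information cannot do so, however large the roads are. On a path of $O(\log C)$ standard roads of capacity $C$, one extra vehicle can change a later travel time by any constant factor.

We give a protocol in which vehicles pace themselves to the published travel times. On any network, and for adaptively chosen demand, it is $(\epsilon,\gamma)$-differentially private for a driver's entire history of $k$ trips of up to $L$ roads each. Vehicles stay within a factor $1+\delta$ of the speed that congestion allows on every road whose critical traffic count is at least
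$$\tilde O\left(\frac{\sqrt k\,\min\{\sqrt L,\,1/\delta\}}{\epsilon\,\delta}\right).$$
This condition is optimal up to logarithmic factors, even for a trusted controller that knows the demand in advance. For Poisson demand on fixed routes and standard delay functions, a variant of the protocol completes every trip within a factor $1+O(\delta)$ of its steady-state travel time.

## 1 Introduction

Routing services estimate congestion from the locations of their users, and those locations reveal a great deal about the users' lives. Tsao, Yang, Gopalakrishnan and Pavone [1] proposed that users jointly compute noisy traffic counts and convert them to travel times. They observed that delay functions are flat in light traffic, which is exactly where noisy counts are unreliable. A single snapshot of a large road can therefore be both private and accurate. Their guiding question was whether privacy must degrade accuracy or system performance.

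A snapshot guarantee compares two worlds in which one user's location differs and all other locations agree. These are not the two worlds a driver chooses between. If Alice stays home, the vehicles that would have shared her road move slightly faster, meet different traffic at the next road, and change that traffic in turn. Her trip is recorded in other people's positions. We call this the *congestion side channel*. Encrypting or perturbing her reports does not affect it, and any other driver can observe it from a speedometer.

The channel can be closed by using the broadcast to set speeds. Suppose the service publishes a slight overestimate of each travel time, and vehicles take exactly that long. Congestion then never constrains anyone, and each trajectory depends only on its driver's plans and on the broadcasts. The difficulty is to keep the overestimate valid, tight and private at every instant, while the traffic is reacting to it.

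### 1.1 Statement of Contributions

We call a service *physically private* if its broadcasts, together with all other vehicles' trajectories, are differentially private with respect to a driver's presence on the road. We determine the road capacity that this requires.

1. **Information alone fails at every capacity** (Theorem 1). If vehicles move as fast as congestion allows, one accurate broadcast can reveal whether Alice drove. This applies to the protocol of [1].
2. **Pacing succeeds** (Theorem 2). Our protocol is physically private on every network. It slows vehicles by at most a factor $1+\delta$ on roads that meet the condition in the abstract. For fixed $k$, $\epsilon$ and $\delta$, that condition is polylogarithmic in the trip length, the time horizon, the network size and the population.
3. **The condition is optimal** in $k$, $L$, $\epsilon$ and $\delta$ simultaneously, up to logarithmic factors (Theorem 3).
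4. **The slowdown does not compound under steady demand** (Theorem 4). With Poisson departures on fixed routes, each trip takes little more than the steady-state time predicted by the delay functions.

### 1.2 Related Work

Private traffic estimation usually defines adjacency on the collected measurements [1, 2, 3]. Kifer and Machanavajjhala [4] showed in other settings that a person can leave evidence in other people's records. Sensitive dependence in dynamic traffic is also known [5]. Theorem 1 shows that this dependence defeats privacy on identical roads of any capacity, without spillback or route choice.

Physical privacy is joint differential privacy [6] applied to the physical process. Private routing games and flows have been studied in [7, 8, 9], and private counters for sequential resource sharing in [10]. In those models a user's load is fixed by her choice of route or resource. In ours, it also depends on how far the other users have let her travel. We use the billboard argument of [11].

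Congestion side channels are familiar in computer systems [12], as is the remedy of holding events to a public schedule [13]. The closest work is on private resource allocators [14, 15], which pad the demand for a shared pool of resources with noise. In a road network, each allocation moves the later demand, and one user takes part in arbitrarily many allocations.

We use two counters. One is the binary tree counter [16, 17], whose error here grows as $\sqrt L$. The other removes this growth and builds on private multiplicative weights [18]. Ghazi et al. [19] obtained relative error with a polylogarithmic additive term, and we borrow their idea of removing a constant fraction of the data at each of logarithmically many levels. Their algorithm needs all queries in advance. Our queries depend on earlier answers, so we prove an online version. Relative error for other streaming problems is studied in [20]. Our privacy accounting is a form of individual target charging [21, 22, 23], for which we give a direct proof.

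The lower bound follows Bun, Ullman and Vadhan [24] in combining fingerprinting [25] with reconstruction, here by Hadamard matrices [26]. Theorem 4 uses the principle that privacy prevents overfitting [27].

### 1.3 Organization

Section 2 gives the model and the impossibility result. Section 3 describes the protocol, and Section 4 states its guarantees and the matching lower bound. Section 5 concludes. The longer proofs are in the appendices.

## 2 Model

### 2.1 Transportation Network

The network is a directed graph $(V,E)$, with parallel roads allowed. We take the delay model from [1].

**Assumption 1 (Delay functions).** Each road $e$ has a positive, non-decreasing, differentiable function $f_e$ that maps flow to travel time.

An example is the Bureau of Public Roads (BPR) function $f_e(x)=f_e(0)\,(1+0.15(x/c_e)^4)$. A steady flow $x$ keeps $F_e(x)=xf_e(x)$ vehicles on the road. The travel time at count $s$ is therefore $\tau_e(s)=f_e(F_e^{-1}(s))$. Both $\tau_e(s)$ and $s/\tau_e(s)=F_e^{-1}(s)$ are non-decreasing, so
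$$\tau_e(s)\le\tau_e(\lambda s)\le\lambda\,\tau_e(s)\qquad\text{for }\lambda\ge1. \tag{1}$$

**Definition 1 (Critical count [1]).** The $\delta$-critical count of $e$ is $C_e=\sup\{s:\tau_e(s)\le(1+\delta)\tau_e(0)\}$.

In the simulations of [1], vehicles move according to the true counts. We formalize this in continuous time.

**Assumption 2 (Motion).** A vehicle on $e$ has a position in $[0,1)$. On reaching 1 it immediately enters its next road or ends its trip. If $s_e(t)$ vehicles are on $e$ at time $t$, each has a speed between $0$ and $1/\tau_e(s_e(t))$.

### 2.2 Users and Trips

There is a finite public catalog $\mathcal T$ of possible trips. A trip consists of a departure time, an origin, and a rule that chooses each next road, or stops, using the broadcasts made strictly earlier. Each trip uses at most $L$ roads. For example, $\mathcal T$ may list all triples of origin, destination and departure time, each routed on a shortest path under the latest published travel times. Fixed routes are also allowed.

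A *driver* is an arbitrary strategy for starting trips, based on earlier broadcasts and on her own past. She makes at most $k$ trips, one at a time. We take strategies to be deterministic, since we can condition on their random coins. A *population* $D$ is a list of at most $N$ drivers, where $N\ge2$.

We write $n_u$ for the number of drivers who take trip $u$, and $n(Q)=\sum_{u\in Q}n_u$. The value $n_u$ is fixed once the departure time of $u$ is reached.

### 2.3 System Objective

A *service* is a randomized procedure that issues broadcasts and sets speeds subject to Assumption 2. It is *passive* if every vehicle always moves at the largest allowed speed. The service of [1] is passive.

**Definition 2 (Slowdown).** A run has slowdown at most $\delta$ on $e$ if, at all times, every vehicle on $e$ has speed at least $1/((1+\delta)\tau_e(s_e(t)))$.

This compares each speed with the limit imposed by the traffic actually present. Section 4.4 considers whole-trip times.

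### 2.4 Privacy Requirements

Two random variables are $(\epsilon,\gamma)$-*indistinguishable* if, for every event, its probability under either one is at most $\mathrm e^\epsilon$ times its probability under the other, plus $\gamma$.

**Definition 3 (Physical privacy).** A service is $(\epsilon,\gamma)$-physically private if the following holds for every population $D$ and every driver $i\in D$. The record of all broadcasts and all trajectories of drivers other than $i$ is $(\epsilon,\gamma)$-indistinguishable between the runs on $D$ and on $D\setminus\{i\}$.

This protects a driver against a coalition of all the others. An accurate passive service fails even against an observer who sees only one broadcast.

**Theorem 1 (Insufficiency of passive services).** Fix $a>1$. For every integer $P\ge2$ there is a path of $O_a(\log P)$ identical BPR roads, with $f_e(0)=1$ and $c_e=\Theta_a(P)$, that has the following property. There are populations $D$ and $D'=D\cup\{\text{Alice}\}$ and a time interval $I$ of length $a$ such that, under every passive service, the last road has travel time $a$ throughout $I$ under $D$, and travel time $1$ throughout $I$ under $D'$.

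Suppose that a travel time for this road is published at a fixed time in $I$, and that under both populations it is correct within a factor less than $\sqrt a$ with probability at least $1-p$. Then it is $(\epsilon,\gamma)$-indistinguishable between $D$ and $D'$ only if $(1+\mathrm e^\epsilon)p+\gamma\ge1$.

The proof is in Appendix A. For the Laplace protocol of [1], $p\to0$ as $P\to\infty$, so larger roads make the disclosure more reliable. This does not contradict the guarantee in [1], which holds the other users' locations fixed.

## 3 Methodology

Fix $\epsilon,\delta\in(0,1]$ and $\gamma\in(0,1)$. Let $\beta=\gamma/5$ and $J=2L|\mathcal T|$, and define
$$\sigma(M)=\frac{10}{\epsilon}\sqrt{\big(M+\ln(1/\beta)\big)\ln(1/\beta)},\qquad \Lambda=\ln\frac{2|E||\mathcal T|NkL}{\gamma\delta}.$$

### 3.1 Pacing via Virtual Vehicles

The protocol publicly simulates one *virtual vehicle* for every trip in the catalog, whether or not anyone takes that trip. A traffic count then becomes a sum of private numbers $n_u$ over a public set of trips. A *counter* answers these queries.

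**Algorithm 1 (Paced routing).** Initially $S_e=0$ for every road.

1. Each virtual vehicle follows its trip's rule and moves at speed $1/\tau_e(S_e)$ on road $e$. Let $Q_e$ be the set of trips whose virtual vehicles are on $e$.
2. Whenever $Q_e$ changes, submit it to the counter, set $S_e$ to the answer, and broadcast $\tau_e(S_e)$. Simultaneous queries are handled in a fixed order.
3. Each real vehicle on $e$ moves at speed $1/\tau_e(S_e)$, or at the limit in Assumption 2 if that is smaller.

Each virtual vehicle enters and leaves at most $L$ roads, so there are at most $J$ queries. The *transcript* is the sequence of noisy values or comparison outcomes that the counter produces. It determines all queries and broadcasts.

### 3.2 A Counter for Short Trips

Let $\nu=\lfloor\log_2J\rfloor+1$, $\sigma=\sigma(2kL\nu)$ and $w=\sigma\sqrt{2\nu\ln(2|E|J/\beta)}$. For a given road, let $s^{(j)}$ be the value $n(Q_e)$ at its $j$th query, with $s^{(0)}=0$.

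At the $j$th query, release $s^{(j)}-s^{(i)}+\mathcal N(0,\sigma^2)$ for every dyadic interval $(i,j]$ that ends at $j$. To answer the query, sum the at most $\nu$ releases whose intervals partition $(0,j]$, add $w$, and take the positive part. For this counter, put $A=2w$.

### 3.3 A Counter for Long Trips

The second counter keeps a public guess $h_u$ of each $n_u$, and spends privacy only when the guesses fail a noisy comparison. A trip involved in too many failures moves up to a new level, where its guess starts again. At most half of the real trips at any level ever move up, so logarithmically many levels suffice.

Set
$$\alpha=\delta/5,\qquad K=\lfloor\log_2(kN)\rfloor+1,\qquad B=\lceil6\alpha^{-2}\ln(kN|\mathcal T|)\rceil,$$
$$\sigma=\sigma(kKB),\qquad T_0=2K(J+|\mathcal T|B),\qquad w=\sigma\ln(2T_0/\beta).$$
Below, $Z$ and $Z'$ are fresh logistic random variables with $\Pr[Z>z]=1/(1+\mathrm e^{z/\sigma})$.

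**Algorithm 2 (Weighted counter).** Each trip $u$ starts with weight $h_u=1/|\mathcal T|$ and miss count $b_u=0$. Its *level* is $\lfloor b_u/B\rfloor$. On a query $Q$, do the following for $\ell=0,\dots,K-1$.

1. Let $R$ be the set of trips of $Q$ now at level $\ell$, and let $H=\sum_{u\in R}h_u$. If $R$ is empty, set $S^{(\ell)}=0$ and go to the next level.
2. If $n(R)+Z>\mathrm e^{\alpha}H+w$, declare an *upward miss*. Otherwise, if $n(R)+Z'<\mathrm e^{-\alpha}H-w$, declare a *downward miss*.
3. If there was no miss, set $S^{(\ell)}=\mathrm e^\alpha H+2w$ and go to the next level.
4. Otherwise, for each $u\in R$, multiply $h_u$ by $\mathrm e^\alpha$ after an upward miss or by $\mathrm e^{-\alpha}$ after a downward miss, and increase $b_u$ by one. If the level of $u$ rose, reset $h_u$ to $1/|\mathcal T|$. Return to step 1.

The answer is $\sum_\ell S^{(\ell)}$. For this counter, put $A=5Kw$.

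On every transcript, each trip takes part in at most $KB$ misses. Hence there are at most $|\mathcal T|KB$ misses and at most $T_0$ comparisons.

Algorithm 1 uses whichever counter has the smaller $A$. The two values are $O(\Lambda^2\sqrt{kL}/\epsilon)$ and $O(\Lambda^{7/2}\sqrt k/(\epsilon\delta))$.

**Remark 1 (Decentralization).** Private data are used only to add one small integer per user, add hidden noise, and possibly compare the result with a public threshold. This is the type of computation used in [1], followed by a comparison. Semi-honest users can carry it out by secure multi-party computation [28]. Enrolled users must take part even when parked, since otherwise participation would reveal travel. Apart from evaluating the route rules, the number of arithmetic operations is polynomial in $|E|$, $|\mathcal T|$, $N$, $L$ and $1/\delta$. We analyze the ideal computation, with exact noise and instantaneous rounds.

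## 4 Analysis: Privacy and Performance of Paced Routing

### 4.1 Accuracy of the Counters

The *nominal run* of Algorithm 1 ignores the physical speed limit, so that each real vehicle stays with its virtual vehicle. In this run $s_e(t)=n(Q_e(t))$.

**Lemma 1.** In the nominal run, either counter has the following properties.

(a) For a population of any size, the transcripts with and without any one driver are $(\epsilon,\beta)$-indistinguishable.

(b) For a population of at most $N$ drivers, with probability at least $1-\beta$, every query $Q$ receives an answer $S$ with
$$n(Q)\le S\le(1+\delta/2)\,n(Q)+A. \tag{2}$$

Both statements remain true if $S_e$ is set to any other non-negative function of the transcript so far.

The proof is in Appendix B.

### 4.2 Privacy and Slowdown of the Protocol

Let
$$C^*=\frac{4A}{\delta}=O\left(\Lambda^{7/2}\,\frac{\sqrt k\,\min\{\sqrt L,1/\delta\}}{\epsilon\delta}\right).$$
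The next lemma is a one-sided form of the complementarity between noise and delay functions found in [1].

**Lemma 2.** If $C_e\ge C^*$ and $s\le S\le(1+\delta/2)s+A$, then $\tau_e(s)\le\tau_e(S)\le(1+\delta)\tau_e(s)$.

*Proof.* If $s\ge2A/\delta$, then $S\le(1+\delta)s$ and (1) applies. Otherwise $S\le2A/\delta+2A\le C_e$, so $\tau_e(S)\le(1+\delta)\tau_e(0)\le(1+\delta)\tau_e(s)$. ∎

**Theorem 2 (Physical privacy with small slowdown).** On every network, Algorithm 1 is $(\epsilon,\gamma)$-physically private. For every population, with probability at least $1-\gamma$, every road with $C_e\ge C^*$ satisfies
$$\tau_e(s_e(t))\le\tau_e(S_e(t))\le(1+\delta)\,\tau_e(s_e(t))\qquad\text{at all times }t.$$
In particular, the slowdown is at most $\delta$ on all these roads.

The proof is in Appendix C. Privacy needs no capacity assumption, and a small road does not affect the guarantee for a large one.

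### 4.3 Optimality of the Capacity Condition

**Theorem 3 (Matching lower bound).** There is an absolute constant $c>0$ such that the following holds for all integers $k,L\ge1$ and all $\epsilon\le1/10$, $\delta\le1/600$ and $\gamma\le\epsilon/(4\sqrt k)$. There are a network, a catalog and a population bound $N$, with $|E|$, $|\mathcal T|$ and $N$ polynomial in $k$, $1/\epsilon$ and $1/\delta$, such that every road has
$$C_e\ge c\,\frac{\sqrt k\,\min\{\sqrt L,1/\delta\}}{\epsilon\delta},$$
and no $(\epsilon,\gamma)$-physically private service achieves, for every population, slowdown at most $\delta$ on all roads with probability at least $0.995$.

This holds even if the service knows the population in advance, sets each vehicle's speed separately and broadcasts nothing.

The proof is in Appendix D. The attacker uses only the trajectory of one vehicle.

### 4.4 End-to-End Travel Times

Slower vehicles stay on the road longer, and changes of speed can bunch them together. A small local slowdown could therefore compound along a route. For arbitrary demand, no private service can keep every trip close to its passive duration.

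**Example 1 (Per-trip guarantees need an assumption on demand).** Bob enters a BPR road at time 0, and $M$ other vehicles enter at time $\tau(1)$. Under a passive service, Bob takes time $\tau(1)$.

Suppose Alice also enters at time 0. Under any service, Bob covers at most $\tau(1)/\tau(2)$ of the road before the others arrive. They stay for at least $\tau(M)$, so Bob needs at least $(1-\tau(1)/\tau(2))\,\tau(M)$ more time. This is unbounded in $M$. Physical privacy forces the same delay, with probability at least $1-\gamma$, when Alice stays home.

For steady demand we can give such a guarantee. The *monotone variant* of Algorithm 1 sets $S_e$ to the largest answer received so far for road $e$. It is also $(\epsilon,\gamma)$-physically private (Appendix C).

**Assumption 3 (Poisson demand).** Each driver makes one trip along a fixed simple route. Trips on the same route $\pi$ depart at distinct multiples of $\Delta$, where $\Delta\le\delta\min_e f_e(0)$. The numbers $n_u$ are independent Poisson variables, with means $\mu_u\le\lambda_\pi\Delta$ for trips on route $\pi$.

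Let $x_e=\sum_{\pi\ni e}\lambda_\pi$ be the resulting flow on $e$, and let $\mu=\sum_u\mu_u$.

**Theorem 4 (Steady-state travel times).** Suppose Assumption 3 holds, and let $p\in(0,1)$. Run the monotone variant with $k=1$, $\epsilon\le\delta$, $N\ge2\mu/p$ and $\gamma\le\delta p/(4L|\mathcal T|N)$. With probability at least $1-p$, every traversal of every road with $C_e\ge C^*$ takes time at most
$$\max\{f_e(\mathrm e^{4\delta}x_e),\ (1+\delta)f_e(0)\}.$$
In particular, if these roads have BPR delay functions, every trip along a route $\pi$ made of them takes at most $\mathrm e^{16\delta}\sum_{e\in\pi}f_e(x_e)$.

The proof is in Appendix E. Monotonicity prevents vehicles on the same route from bunching. Privacy itself prevents the protocol from lining up random bursts on different routes.

### 4.5 Discussion

The snapshot condition in [1] is $C_e\gtrsim\log(1/p)/(\epsilon\delta)$. Theorems 2 and 3 show that hiding a driver's whole physical presence costs a further factor $\sqrt k\min\{\sqrt L,1/\delta\}$, up to logarithms. More trips always require more capacity. Longer trips stop doing so, apart from logarithms, once they exceed about $1/\delta^2$ roads.

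These results concern scaling. Our constants and logarithmic factors put $C^*$ far above the capacities of real roads, and we report no experiments. The model also assumes that every vehicle follows the published pace exactly. A vehicle that ignored the pace could still probe the true speed limit.

## 5 Conclusion

Congestion carries information about a driver into everyone else's motion, and no amount of road capacity lets an accurate passive service hide it. Pacing vehicles to a private overestimate of the travel time closes this channel. We determined the capacity needed to do so at a given slowdown, up to logarithmic factors, and showed that whole trips are only slightly longer under steady demand.

Three questions remain open. The first is how far the constants can be reduced. The second is what can be guaranteed when some vehicles do not comply, or follow the pace only approximately. The third is whether Theorem 4 extends to routes that adapt toward an equilibrium.

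## Appendix A: Proof of Theorem 1

A BPR road with $f(0)=1$ and parameter $c$ has $\tau(s)=\theta(s/c)$, where $\theta$ is defined by $\theta(y+0.15y^5)=1+0.15y^4$. The function $\theta$ is unbounded, and has a continuous positive derivative on $(0,\infty)$.

Choose $z$ with $\theta(z)=a$, and put $c=P/z$. Then $\tau(P)=a$ and $\tau(2P)=\rho a$, where $\rho=\theta(2z)/a>1$ depends only on $a$. Let $d_0=\tau(P+1)-\tau(P)$. By the mean value theorem and (1),
$$\frac zP\min_{[z,2z]}\theta'\le d_0\le\frac aP<a.$$
Let $m$ be the least integer with $\rho^md_0\ge a$. Then $m=O_a(\log P)$.

The path consists of roads $e_0,\dots,e_{m+1}$. A main platoon of $P$ vehicles departs at time 0 and travels the whole path. Alice departs at time 0 and uses only $e_0$. For $1\le j\le m$, a side platoon of $P$ vehicles uses only $e_j$ and departs at time
$$t_j=\tau(P+1)+(j-1)\rho a.$$
Define $t_{m+1}$ by the same formula.

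With Alice, the main platoon enters $e_1$ at time $t_1$. For $1\le j\le m$, it enters $e_j$ together with the side platoon and crosses in time $\rho a$. It therefore enters $e_{m+1}$ at time $t_{m+1}$.

Without Alice, it enters $e_1$ at time $t_1-d_0$. Suppose that it enters $e_j$ at time $t_j-d$, where $j\le m$ and $0<d<a$. It covers a fraction $d/a$ of the road before the side platoon arrives. The rest takes time $(1-d/a)\rho a$, so it leaves at time $t_{j+1}-\rho d$. By induction, it enters $e_{m+1}$ at time $t^*=t_{m+1}-\rho^md_0\le t_{m+1}-a$.

Throughout $I=[t^*,t^*+a)$, the last road thus holds $P$ vehicles under $D$ and none under $D'$. This proves the first claim. The event that the published time exceeds $\sqrt a$ has probability at least $1-p$ under $D$ and at most $p$ under $D'$. Indistinguishability requires $1-p\le\mathrm e^\epsilon p+\gamma$. ∎

## Appendix B: Proof of Lemma 1

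### B.1 Privacy

Let $\mathbb P$ and $\mathbb P'$ be the laws of the transcript $Y=(Y_1,Y_2,\dots)$ with and without driver $i$, in either order. In the nominal run, a prefix of the transcript determines the next quantity to be measured. It also determines each driver's contribution to that quantity, regardless of which other drivers are present. Given the prefix, the two laws of $Y_j$ therefore differ only through the contribution of driver $i$.

Write $\sigma=\sigma(M)$, where $M=2kL\nu$ for the tree counter and $M=kKB$ for the weighted counter. Put
$$\lambda=\frac{2\ln(1/\beta)}{\epsilon}\ge1,\qquad \kappa=\frac{5\lambda^2}{\sigma^2}.$$
The definition of $\sigma(M)$ gives $\lambda/\sigma\le1/5$ and $\kappa M\le\ln(1/\beta)$.

Let $r_j$ be the conditional likelihood ratio of $Y_j$ under $\mathbb P$ relative to $\mathbb P'$. We will define charges $\chi_j\in\{0,1\}$, determined by $Y_1,\dots,Y_j$, such that $\sum_j\chi_j\le M$ on every transcript and
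$$\mathbb E_{\mathbb P}\big[r_j^\lambda\,\mathrm e^{-\kappa\chi_j}\mid Y_1,\dots,Y_{j-1}\big]\le1. \tag{3}$$
The transcript has bounded length, so iterating (3) gives $\mathbb E_{\mathbb P}[(\prod_jr_j)^\lambda]\le\mathrm e^{\kappa M}\le1/\beta$. By Markov's inequality,
$$\mathbb P\Big[\prod_jr_j>\mathrm e^\epsilon\Big]\le\mathrm e^{-\lambda\epsilon}/\beta=\beta,$$
which proves (a). It remains to define the charges.

*Tree counter.* Driver $i$ contributes some $d\in\{-1,0,1\}$ to each release. Set $\chi_j=|d|$. The contribution is nonzero only if she enters or leaves the road within the release's interval. She has at most $2kL$ such events, and each lies in at most $\nu$ intervals, so $\sum_j\chi_j\le M$. For Gaussian noise,
$$\mathbb E[r_j^\lambda]=\exp\big(\lambda(\lambda+1)d^2/(2\sigma^2)\big)\le\mathrm e^{\kappa\chi_j},$$
which is (3).

*Weighted counter.* Let $Y_j$ indicate a miss in the $j$th comparison. Driver $i$ contributes at most 1 to $n(R)$, because she makes one trip at a time. If she contributes 0, then $r_j=1$ and we set $\chi_j=0$. Otherwise set $\chi_j=Y_j$. Each of her trips takes part in at most $KB$ misses, so $\sum_j\chi_j\le M$.

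Suppose she contributes 1, and let $q$ be the conditional probability of a miss under $\mathbb P$. The noise is logistic, so the log-odds of a miss under $\mathbb P'$ are smaller by some $d$ with $|d|=1/\sigma$. Hence $r_j=(1-q+q\mathrm e^{-d})\,\mathrm e^{dY_j}$. The left side of (3) equals
$$(1-q+q\mathrm e^{-d})^\lambda\,(1-q+q\mathrm e^{\lambda d-\kappa})\le\exp\Big(q\big[\lambda(\mathrm e^{-d}-1)+\mathrm e^{\lambda d-\kappa}-1\big]\Big).$$
Since $\kappa\le\lambda/\sigma$, we have $|\lambda d-\kappa|\le2\lambda/\sigma\le1$. Using $\mathrm e^y-1\le y+y^2$ for $|y|\le1$, the bracket is at most
$$\lambda d^2-\kappa+(\lambda d-\kappa)^2\le\frac{\lambda-5\lambda^2+4\lambda^2}{\sigma^2}\le0.$$
This proves (3).

### B.2 Accuracy

*Tree counter.* Draw the noise for every road and every interval in advance. For each of the at most $|E|J$ pairs of a road and a query number, the error is a centered Gaussian of variance at most $\nu\sigma^2$. By a union bound, all errors are at most $w$ in absolute value with probability at least $1-\beta$. This gives (2).

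*Weighted counter.* With probability at least $1-2T_0\mathrm e^{-w/\sigma}=1-\beta$, all noise values lie in $[-w,w]$. Fix such a run, and let $n_u$ denote the final trip counts. A query contains only trips that have already departed. Every comparison is therefore made with these same values $n_u$, even when demand is adaptive. The outcomes imply the following.

- An upward miss implies $n(R)>\mathrm e^\alpha H$.
- A downward miss implies $n(R)<\mathrm e^{-\alpha}H$.
- No miss implies $\mathrm e^{-\alpha}H-2w\le n(R)\le\mathrm e^\alpha H+2w$.

Let $\mathcal T_\ell$ be the set of trips that ever reach level $\ell$, and let $W_\ell=n(\mathcal T_\ell)$. We claim that $W_{\ell+1}\le W_\ell/2$ for $\ell<K$. This is clear if $W_\ell=0$, so assume $W_\ell\ge1$. Consider the potential
$$\Psi=\sum_{u\in\mathcal T_\ell}\Big(n_u\ln\frac{n_u}{h_u}-n_u+h_u\Big)\ge0.$$
Here $h_u$ means the weight of $u$ at level $\ell$. It equals $1/|\mathcal T|$ until $u$ arrives at that level, and it is frozen after the last multiplication there. Since $n_u\le kN$, the initial potential is at most
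$$W_\ell\ln(kN|\mathcal T|)-W_\ell+1\le W_\ell\ln(kN|\mathcal T|).$$

An upward miss at level $\ell$ changes $\Psi$ by
$$-\alpha n(R)+(\mathrm e^\alpha-1)H\le-(\mathrm e^{-\alpha}-1+\alpha)\,n(R)\le-\alpha^2n(R)/3.$$
A downward miss changes it by
$$\alpha n(R)-(1-\mathrm e^{-\alpha})H\le-(\mathrm e^\alpha-1-\alpha)\,n(R)\le-\alpha^2n(R)/3.$$
Each trip in $\mathcal T_{\ell+1}$ takes part in exactly $B$ misses at level $\ell$. Therefore
$$BW_{\ell+1}\le\sum_{\text{misses at level }\ell}n(R)\le\frac3{\alpha^2}W_\ell\ln(kN|\mathcal T|)\le\frac{BW_\ell}2,$$
which proves the claim.

It follows that $W_K\le kN/2^K<1$, so no trip with $n_u>0$ reaches level $K$. Levels are processed in increasing order. Each such trip in $Q$ thus belongs to exactly one of the sets $R$ for which step 3 assigns a value. For these sets, $\mathrm e^{2\alpha}\le1+\delta/2$ gives
$$n(R)\le S^{(\ell)}\le\mathrm e^{2\alpha}(n(R)+2w)+2w\le(1+\delta/2)\,n(R)+5w.$$
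Summing over levels gives (2).

Neither B.1 nor B.2 uses how $S_e$ is computed from the transcript, which proves the last sentence of the lemma. ∎

## Appendix C: Proof of Theorem 2

Couple the actual and nominal runs by giving them the same noise. Suppose (2) holds for all queries in the nominal run. The set $Q_e$ is constant between queries, so in that run $S_e(t)\ge n(Q_e(t))=s_e(t)$ at all times. Every paced speed then satisfies Assumption 2. By induction over the query times, the actual run equals the nominal run. By Lemma 1(b), this happens with probability at least $1-\beta$. On this event, Lemma 2 gives the bounds on travel time and slowdown.

In the nominal run, the broadcasts and the trajectories of the drivers other than $i$ are a function of the transcript. It is the same function under $D$ and under $D\setminus\{i\}$. By Lemma 1(a), the two nominal records are $(\epsilon,\beta)$-indistinguishable.

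Replacing both nominal runs by actual runs increases the additive term to at most $(2+\mathrm e^\epsilon)\beta\le\gamma$. This proves physical privacy. The same argument proves privacy of the monotone variant, because its $S_e$ is at least the latest answer. ∎

## Appendix D: Proof of Theorem 3

### D.1 The network

Let $m$ be the largest power of two not exceeding $\min\{L,(600\delta)^{-2}\}$. Put
$$r=\left\lfloor\frac{\sqrt k}{10\epsilon}\right\rfloor\ge1,\qquad P=\left\lfloor\frac{r\sqrt m}{600\delta}\right\rfloor\ge mr.$$
Then $P\ge c\sqrt k\min\{\sqrt L,1/\delta\}/(\epsilon\delta)$ for an absolute constant $c>0$.

The network has $m$ stages in series. Stage $q$ has a main road and a parallel bypass, each with delay function
$$f(x)=t_q\,g(xt_q/P),\qquad t_q=11^q,\qquad g(y)=1+\max\{y-1,0\}^2.$$
Thus $\tau(s)=t_q\theta(s/P)$, where $\theta(yg(y))=g(y)$. Since $\theta=1$ on $[0,1]$, every critical count is at least $P$.

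If $yg(y)\in[4,5]$, then $y\in[2,2.2]$. On $[4,5]$ we therefore have
$$\theta\le\frac52,\qquad\theta'=\frac{g'(y)}{g(y)+yg'(y)}\ge\frac2{7.72}\ge\frac14. \tag{4}$$

There are $k$ days, each of length $6t_m$, and all trips depart at the start of a day. Each day, $4P$ background drivers take all the main roads. There are also $m$ groups of $r$ drivers each.

Let $\mathsf H$ be an $m\times m$ Hadamard matrix whose first row is all ones. The route of group $b$ uses the main road of stage $q$ if $\mathsf H_{qb}=1$, and the bypass otherwise. Group member $i$ has bits $X_{i1},\dots,X_{ik}$, and she travels on day $j$ if $X_{ij}=1$. Any driver who is still on the road at a departure time skips that trip. Let $y_{bj}=\sum_{i\in b}X_{ij}$. The population has at most $N=5P$ drivers.

Suppose, for a contradiction, that some service is physically private and meets the slowdown requirement.

### D.2 Recovering group counts from one trajectory

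Consider a run with slowdown at most $\delta$ on all roads. No count exceeds $5P$, so crossing stage $q$ takes between $t_q$ and $5t_q$. Since $\sum_{q'<q}5t_{q'}<t_q/2$, every trip ends within its day. Moreover, all of a day's vehicles are in stage $q$ throughout the interval $[t_q/2,t_q)$ of that day.

On day $j$, the main road of stage $q$ holds $4P+a_q$ vehicles during this interval, where
$$a_q=\sum_b\frac{1+\mathsf H_{qb}}2\,y_{bj}\in[0,P].$$
The average speed of one fixed background vehicle over the interval determines $\theta(4+a_q/P)$ within a factor $1+\delta$. By (4), it determines $a_q$ within $10\delta P$.

We have $\sum_b\mathsf H_{qb}y_{bj}=2a_q-a_1$, and each of these $m$ values is now known within $30\delta P$. Applying $\mathsf H^{-1}$ divides Euclidean norms by $\sqrt m$. We obtain estimates $\hat y_{bj}$, which we clip to $[0,r]$, with
$$\sum_b(\hat y_{bj}-y_{bj})^2\le(30\delta P)^2\le mr^2/400.$$

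Extend this estimator to all possible trajectories of the fixed vehicle, keeping its values in $[0,r]$. Let $\phi_{bj}=\hat y_{bj}/r-1/2$. The slowdown bound fails with probability at most $1/200$. Hence, for every $X$,
$$\sum_{b,j}\mathbb E\big(\phi_{bj}-(y_{bj}/r-1/2)\big)^2\le mk/100. \tag{5}$$

### D.3 Tracing a driver

Draw $p_{bj}$ independently and uniformly from $[0,1]$. Given these values, draw independent bits $X_{ij}\sim\mathrm{Bernoulli}(p_{bj})$ for $i\in b$. For $i\in b$, define
$$U_i=\sum_j\phi_{bj}(X_{ij}-p_{bj}).$$

Fix $b$ and $j$, and drop these indices. The count $y$ is uniform on $\{0,\dots,r\}$, with variance $r(r+2)/12$, and $\mathbb E[p\mid X]=(y+1)/(r+2)$. Given $X$, the estimate $\phi$ is independent of $p$. Therefore
$$\mathbb E[\phi\,(y-rp)]=\mathbb E[\phi\,\xi],\qquad\text{where }\xi=\frac{2y-r}{r+2}.$$
The variance formula gives $\mathbb E[(y/r-1/2)\xi]=1/6$ and $\mathbb E\xi^2\le1/3$. By (5) and the Cauchy–Schwarz inequality,
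$$\sum_i\mathbb EU_i\ge mk\Big(\frac16-\frac1{10\sqrt3}\Big)\ge\frac{mk}{10}. \tag{6}$$

Define $U_i'$ in the same way as $U_i$, but with the estimates from the run without driver $i$. Given the $p_{bj}$, those estimates are independent of her bits. So $\mathbb EU_i'=0$ and $\mathbb E(U_i')^2\le k/16$. The positive and negative parts of $U_i'$ thus have the same expectation, which is at most $\sqrt k/8$.

Both $U_i$ and $U_i'$ are bounded by $k/2$ in absolute value. Condition on all the biases and bits, apply physical privacy to the positive and negative parts separately, and average. This gives
$$\mathbb EU_i\le(\mathrm e^\epsilon-\mathrm e^{-\epsilon})\frac{\sqrt k}8+\gamma k\le\frac{\epsilon\sqrt k}2+\gamma k.$$
Summing over the $mr$ group members, and using $r\le\sqrt k/(10\epsilon)$ and $\gamma\le\epsilon/(4\sqrt k)$, we get $\sum_i\mathbb EU_i\le mk(1/20+1/40)$. This contradicts (6). ∎

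## Appendix E: Proof of Theorem 4

We work in the nominal run and write $\mu(Q)=\sum_{u\in Q}\mu_u$.

### E.1 No query contains much more than its expected demand

Fix a position in the sequence of queries, and let $Q$ be the query at that position. Take $Q=\emptyset$ if the sequence is shorter. Let $\rho=(1+\delta)\mathrm e^\delta$, and for integers $i\ge0$ put
$$q_i=\Pr[n(Q)\ge\rho\mu(Q)+i].$$

For a Poisson vector $n$, we have $\mathbb E[n_u\,\psi(n)]=\mu_u\,\mathbb E[\psi(n+\mathbf 1_u)]$ for every non-negative $\psi$. Let $Q^u$ be the query at our position when one driver is added on trip $u$. For $i\ge1$, the event defining $q_i$ implies $n(Q)\ge1$, and on it $1=\sum_{u\in Q}n_u/n(Q)$. Therefore
$$q_i=\sum_u\mu_u\,\mathbb E\left[\frac{\mathbb 1\{u\in Q^u\}\;\mathbb 1\{n(Q^u)+1\ge\rho\mu(Q^u)+i\}}{n(Q^u)+1}\right].$$

For fixed $n$, the fraction is a function of $Q^u$ with values in $[0,1]$. By Lemma 1(a), we may replace $Q^u$ by $Q$ at the cost of a factor $\mathrm e^\epsilon$ and an additive term $\beta$. Since $\epsilon\le\delta$,
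$$q_i\le\mathrm e^\epsilon\,\mathbb E\left[\frac{\mu(Q)\,\mathbb 1\{n(Q)\ge\rho\mu(Q)+i-1\}}{n(Q)+1}\right]+\beta\mu\le\frac{q_{i-1}}{1+\delta}+\beta\mu.$$
Hence $q_i\le(1+\delta)^{-i}+2\beta\mu/\delta$.

Take $i=\lceil2\ln(1/\beta)/\delta\rceil$, so that $(1+\delta)^{-i}\le\beta$. Both counters have $A\ge\sigma\ge10\ln(1/\beta)/\delta$, so $i\le A/3$.

Now apply a union bound over the $J$ positions, Lemma 1(b), and Markov's inequality for the population size. The total failure probability is at most
$$J\Big(\beta+\frac{2\beta\mu}\delta\Big)+\beta+\frac\mu N\le\frac{4\beta JN}\delta+\frac p2\le p.$$
Outside this failure event, every query satisfies (2) and
$$n(Q)\le\rho\mu(Q)+A/3. \tag{7}$$
The actual run then equals the nominal run, as in Appendix C. Fix such a run.

### E.2 Trips on one route stay apart

In the monotone variant, the speed on each road is non-increasing in time. A virtual vehicle that enters a road later than another therefore takes at least as long to cross it. By induction along a route, the virtual vehicles of that route enter each of its roads at least $\Delta$ apart.

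### E.3 The published times stay bounded

Fix a road with $C_e\ge C^*$, and put
$$x^*=\max\{\mathrm e^{4\delta}x_e,\ F_e^{-1}(C^*)\},\qquad\tau^*=f_e(x^*),\qquad S^*=x^*\tau^*.$$
Then $S^*\ge C^*$ and $\tau_e(S^*)=\tau^*$. We show by induction that every answer for this road is at most $S^*$.

Suppose this holds before a query $Q$ at time $t$. The speed on the road has so far been at least $1/\tau^*$, so every trip in $Q$ entered during $(t-\tau^*,t]$. By E.2, each route contributes at most $\tau^*/\Delta+1$ such trips. Since $\Delta\le\delta\tau^*$,
$$\mu(Q)\le x_e(\tau^*+\Delta)\le(1+\delta)x_e\tau^*\le\mathrm e^{-3\delta}S^*.$$
By (2) and (7), together with $\rho\le\mathrm e^{2\delta}$ and $A=\delta C^*/4$, the answer is at most
$$(1+\delta/2)\big(\rho\mu(Q)+A/3\big)+A\le\mathrm e^{-\delta/2}S^*+\tfrac32A\le\big(\mathrm e^{-\delta/2}+\tfrac38\delta\big)S^*\le S^*.$$
This completes the induction.

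Every traversal of the road thus takes at most $\tau^*=\max\{f_e(\mathrm e^{4\delta}x_e),\tau_e(C^*)\}$. Because $C^*\le C_e$, we have $\tau_e(C^*)\le(1+\delta)f_e(0)$. For a BPR function, both terms of the maximum are at most $\mathrm e^{16\delta}f_e(x_e)$. Summing along the route gives the last claim. ∎
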